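# Stopping Stochastic Games with Boolean Combinations of Objectives: A Classification by Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-objective stochastic game, a player must keep a vector of expected payoffs inside a set given by a Boolean combination of thresholds. Previous exact results for quantitative objectives concern mainly conjunctions and disjunctions. We classify every fixed positive Boolean combination of rational linear inequalities, all strict or all non-strict, in turn-based stopping games with terminal payoffs. The governing parameter is the *width* of the query: the largest number of linear equations and inequalities needed to describe one of its maximal convex subsets (maximal open ones in the strict case). Under randomized strategies, width one gives a problem that is in NP ∩ coNP or NP-complete, width two gives an EXPTIME-hard problem in EXPSPACE, and every larger width gives an undecidable problem. Applied to the complement of the query, the same criterion classifies the semantics in which the opponent reveals his strategy first. Under deterministic strategies, a non-trivial non-strict query is decidable exactly if it is a half-space.

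## 1 Introduction

Turn-based stochastic games (SGs) model a controller, Eve, who faces both an adversary, Adam, and random events. With one objective they are well behaved. It does not matter who announces a strategy first, memoryless deterministic strategies are optimal, and comparing the value with a threshold is in NP ∩ coNP [7].

*Multi-objective* SGs [6] attach a vector of payoffs to each play, and a *query* is a Boolean combination of thresholds on its expectation. Two shapes have been studied in depth: conjunctive queries (CQs) and disjunctive queries (DQs). Winkler and Weininger [14] charted the complexity of DQs under randomized and under deterministic strategies. They also observed that DQs are dual to CQs in the *asserted-exposure* semantics, where Adam announces his strategy first. Many specifications have neither shape. Examples are a pair of assume-guarantee contracts, or the request to meet two goals out of three.

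In this paper we ask which queries can be solved at all. As in Schaefer's dichotomy [12], the query is fixed and the game is the input. We assume that games are *stopping*, i.e., terminate almost surely whatever the players do, and that a query does not mix strict and non-strict inequalities.

The answer does not depend on the number of objectives alone. Consider the following queries on two expectations $x,y$:
$$W_1=(x\ge1\vee y\ge1),\qquad W_2=W_1\wedge x\ge0,\qquad W_3=W_2\wedge y\ge0 .$$
Once Eve has fixed a strategy, the vectors that Adam can produce form a convex set. She therefore has to aim at a maximal convex subset of the query. For $W_1$ these subsets are half-planes with $(1,1)$ on the boundary. For $W_2$ two inequalities may be needed. One of the maximal convex subsets of $W_3$ is $\{x\ge0,\ y\ge0,\ x+y\ge2\}$, which needs three. It will follow that $W_1$ is NP-complete, that $W_2$ is decidable but EXPTIME-hard, and that $W_3$ is undecidable. An equation counts as only one constraint, so hitting an exact point in the plane is decidable.

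**Contributions and overview.**

- Our main result is the classification of queries by width (Section 5, Theorem 3 and Table 1). It covers both the standard and the asserted-exposure semantics (Corollary 1).
- For the lower bounds, we show that every query of width at least $k\in\{2,3\}$ simulates the $k$-dimensional CQ, however degenerate its geometry is (Section 3).
- For the upper bound, we show that the vectors Eve can force *exactly* in the plane form a polygon with at most exponentially many vertices (Section 4).
- For non-strict queries, we show that three properties coincide: being determined, being decidable under deterministic strategies, and being a half-space (Section 5.2, Theorem 4).

The CQs of dimensions two and three are base cases of the classification. We include proofs of their lower bounds to keep the paper self-contained.

**Related work.** Chen et al. [6] introduced multi-objective SGs and their fixed-point equations. They proved non-determinacy, NP-completeness of DQs of unbounded dimension, and undecidability of CQs under deterministic strategies. The last result was transferred to DQs in [14] by a gadget in which Adam makes a choice on a branch that Eve does not see. We use this idea repeatedly. Pareto sets of reachability CQs can be approximated [1].

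Brenguier and Forejt [4] proved that Pareto curves of stopping games with two lower bounds have finitely many vertices, and derived decidability through the theory of the reals. They give no bound on the number of vertices. Section 4 provides one and admits equations. Graf, Lin and Majumdar [9] study determinacy and complexity for Boolean combinations of *qualitative* objectives, and list the quantitative problem as open.

Several of our tools are borrowed. Convex envelopes appear as in games with incomplete information [2]. Generating sawtooth functions and parabolas by folding is known from neural networks [15]. Counters are encoded by powers as in [6, 13], and our EXPTIME-hardness proof starts from [3]. Lemma 11 is in the spirit of the equations over sets of numbers in [10].

## 2 Preliminaries

**General definitions.** Vectors are compared componentwise, $\mathbf 1=(1,\dots,1)$, and ${\downarrow}X$ is the downward closure of $X$. For a convex set $K$, we write $\operatorname{aff}K$ for its affine hull, $\operatorname{lin}K$ for the parallel linear space, and $\operatorname{relint}K$ for its relative interior. Closeness of polytopes refers to the Hausdorff distance.

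**Stochastic games and strategies.** An SG of dimension $n$ is a finite graph with an initial state $s_0$. Each state belongs to Eve, belongs to Adam, is probabilistic with a rational distribution $P(s,\cdot)$ on its successors, or is terminal with a payoff $r(s)\in\mathbb Q^n$. We may assume that player states have at most two successors. A *general* strategy maps histories to distributions over successors. It is *deterministic* if it uses only point distributions, and *MD* if it is also memoryless. Restrictions to deterministic strategies apply to both players.

All games are *stopping*: from every state and under all strategies $\sigma$ of Eve and $\tau$ of Adam, a terminal is reached almost surely. Let $\mathbb E^{\sigma,\tau}[r]$ be the expected payoff, and let
$$\operatorname{Out}(\sigma)=\{\mathbb E^{\sigma,\tau}[r]\mid \tau \text{ a strategy of Adam}\}.$$
Strategy spaces are compact and the expected payoff is continuous. By Kuhn's theorem, general strategies can simulate private randomization. Hence $\operatorname{Out}(\sigma)$ is compact and convex under general strategies. A player *picks a point* of a rational polytope by randomizing among terminals labelled with its vertices.

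**Queries and determinacy.** A *non-strict query* is a positive Boolean combination of rational inequalities $a\cdot x\ge b$. Coefficients may have any sign, so equations can be expressed. A *strict query* uses $>$ throughout. We identify a query with the set $W\subseteq\mathbb R^n$ that it defines, and always assume $\emptyset\ne W\ne\mathbb R^n$. The $k$-dimensional CQs are $x\ge0$ and $x>0$ in $\mathbb R^k$.

Eve *achieves* $W$ if $\operatorname{Out}(\sigma)\subseteq W$ for some $\sigma$. The complexity of $W$ is that of deciding this for a given game, with numbers in binary. In the asserted-exposure semantics one asks instead whether $\forall\tau\,\exists\sigma\colon \mathbb E^{\sigma,\tau}[r]\in W$. We call $W$ *determined* if the two semantics agree in every game under general strategies.

**Pieces and width.** Conjunctive normal form writes the complement of $W$ as a finite union of non-empty rational convex polyhedra, called *holes*. They are open if $W$ is non-strict and closed if $W$ is strict.

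**Definition 1.** A *piece* of a non-strict query is a maximal convex subset. A piece of a strict query is a maximal open convex subset. The *cost* of a polyhedron is its codimension plus its number of facets. The *width* of a query is the largest cost of a piece.

A piece is separated from each hole by a half-space, and by maximality it equals the intersection of these half-spaces. So pieces are polyhedra, possibly irrational ones, and the width is finite. The cost is the least number of equations and inequalities describing the polyhedron. Every compact convex subset of $W$ lies in a piece. Thus, under general strategies, *Eve achieves $W$ iff she achieves one of its pieces*.

**Pareto sets.** For $J\subseteq\{1,\dots,k\}$, let $C_J$ be the set of $x\in\mathbb R^k$ with $x_i\ge0$ for $i\in J$ and $x_i=0$ otherwise. Let $X^J_s$ be the set of $x$ such that Eve achieves $x+C_J$ from $s$. We write $X_s$ if $J$ contains all coordinates. We write $Z_s$ if $J=\emptyset$, and say that Eve can *force* the points of $Z_s$.

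The next lemma adapts the equations of [6]. Lemmas 1 and 2 also hold for real payoffs.

**Lemma 1.** *The sets $X^J_s$ are closed and convex. With $u$ ranging over the successors of $s$, they satisfy*
$$X^J_s=\begin{cases}r(s)-C_J& s\text{ terminal},\\ \operatorname{conv}\bigcup_u X^J_u& s\text{ Eve's},\\ \bigcap_u X^J_u& s\text{ Adam's},\\ \sum_u P(s,u)X^J_u& s\text{ probabilistic}.\end{cases}\tag{1}$$
*If bounded sets $V_s$ satisfy (1) with $\subseteq$ in place of $=$, then $V_s\subseteq X_s^J$. Under deterministic strategies, both statements about (1) hold with $\operatorname{conv}$ omitted.*

*Proof.* Closedness follows from compactness, and convexity from mixing strategies. At Adam's states, Eve must achieve the same set from every successor. At the other non-terminal states, the outcome set is a weighted Minkowski sum of outcome sets of successors. Taking coordinatewise minima shows that this sum lies in $x+C_J$ iff $x$ is the corresponding weighted sum of points $x_u$ such that the outcome set at $u$ lies in $x_u+C_J$.

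Given the sets $V_s$, Eve maintains a promise $v\in V_s$ and splits it along each move as the inclusions prescribe. The promise is a bounded martingale against every $\tau$, and at termination $r\in v+C_J$. ∎

Suppose that all payoffs lie in $[-1,1]^k$. In the game $\mathcal G^{J}$, Eve may lower the payoff at termination. She picks $y$ with $y_i\in[-1,r_i]$ for $i\in J$ and $y_i=r_i$ otherwise. We write $\mathcal G^\downarrow$ if $J$ contains all coordinates.

**Lemma 2.** *Eve achieves $C_J$ in $\mathcal G$ iff she can force $0$ in $\mathcal G^J$.*

*Proof.* "If" is clear. Let $\sigma$ achieve $C_J$, and fix $i\in J$. Let $\gamma(h)$ be the least expectation of $r_i$ that Adam can obtain against $\sigma$ after history $h$. Eve follows $\sigma$ and maintains a number $v(h)\in[-1,\gamma(h)]$, initially $0$. Adam's moves leave it unchanged. At other moves, she writes $v(h)+1=\theta(\gamma(h)+1)$ with $\theta\in[0,1]$ and sets $v(hu)+1=\theta(\gamma(hu)+1)$. Then $v$ is a bounded martingale, and she finally picks $y_i=v$. ∎

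**Counter machines.** For coprime $p,q>1$, we encode two counters by an element of $\Gamma=\{p^{-a}q^{-b}\mid a,b\in\mathbb N\}$. A machine has transitions $e=(\ell,U_e,\mu_e,\ell')$, meaning that in location $\ell$ a value $t\in U_e$ is multiplied by $\mu_e\in\{1,p^{\pm1},q^{\pm1}\}$ and control passes to $\ell'$. The *guard* $U_e$ is one of $\Gamma$, $\{p^{-a}\}_a$, $\{q^{-b}\}_b$, $\Gamma/p$, $\Gamma/q$, and $\mu_eU_e\subseteq\Gamma$. The guards at each non-halting location partition $\Gamma$. Halting from $(\ell_0,1)$ is undecidable.

## 3 Reductions between Queries

In this section strategies are general. We show that width alone suffices to simulate a CQ.

**Theorem 1.** *Let $k\in\{2,3\}$, and let $W$ have width at least $k$. Then the $k$-dimensional CQ of the same kind as $W$, strict or non-strict, reduces to $W$ in polynomial time.*

There are two obstacles. Eve might escape to a piece other than the intended one, and that piece might have no rational description. We first show that each facet of a piece is held in place by a hole.

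**Lemma 3.** *Let $F$ be a facet of a piece $K$, given in $A=\operatorname{aff}K$ by $\varphi\ge0$. There are $z\in\operatorname{relint}F$, a vector $d\in\operatorname{lin}K$ with $\varphi(z+d)>0$, and a hole $O$ such that:*

- *if $W$ is strict, then $z\in O$;*
- *if $W$ is non-strict, then $z\in\overline O$ and $z-d\in O$, so that $z-\delta d\notin W$ for $0<\delta\le1$.*

*If $A$ is rational, then $z$ and $d$ can be chosen rational.*

*Proof.* We work inside $A$ and intersect all holes with $A$. Let $H\supseteq K$ be the half-space given by $F$, taken open if $W$ is strict.

Suppose that no hole has a closure meeting $\operatorname{relint}F$. We show that each hole $O$ is disjoint from a half-space other than $H$ that contains $K$. By maximality, $K$ is then an intersection of finitely many half-spaces other than $H$, which is impossible.

If $O$ meets $H$, any separating half-space will do. Otherwise we use [11, Theorem 20.2]: a polyhedron that misses the relative interior of a convex set is separated from that set by a hyperplane not containing the set. This gives an affine $\psi$ with $\psi\le0$ on $\overline O$, $\psi\ge0$ on $F$, and $\psi\not\equiv0$ on $F$. By Farkas' lemma, $\psi+M\varphi\ge0$ on $K$ for some $M>0$. This function defines the required half-space.

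So there are $O$ and $z\in\overline O\cap\operatorname{relint}F$. The hole $O$ misses $H$, since a segment from $z$ to a common point would enter $K\cap O$. Thus $\overline O\cap\{\varphi=0\}$ is a face of $\overline O$. If $A$ is rational, rational points are dense in this face. Finally take $d=z-y$ with $y\in O$ in the non-strict case, and $d=y-z$ with $y\in K$ in the strict case. ∎

Next we find a piece whose equations cannot be evaded by a small perturbation.

**Lemma 4.** *Let $W$ be non-strict of width at least $k\in\{2,3\}$. There are a piece $K$ of cost at least $k$ and a polytope $Q\subseteq K$ such that*

$(*)$ *every convex subset of $W$ that contains a polytope sufficiently close to $Q$ has the same dimension as $K$.*

*If $K$ has codimension at most one, then $K$ and $Q$ can be chosen so that $Q$ has rational vertices.*

*Proof.* We first show that the polyhedra of cost less than $k$ are closed under non-empty Kuratowski limits. This is clear for half-spaces and hyperplanes, and for $n=1$. For $n\ge2$, a polyhedron has cost at most two iff it is isometric to $D\times\mathbb R^{n-2}$, where the planar set $D$ is a translated closed convex cone or contains a line. A limit of cones with bounded apexes is a cone. If the apexes tend to infinity, or the sets contain lines, then the limit contains a line.

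Call a polytope in $W$ *bad* if it lies in no polyhedron of cost less than $k$ inside $W$. As $W$ is closed, passing to convergent subsequences gives two facts.

- Bad polytopes exist. Otherwise, exhausting a piece of cost at least $k$ by polytopes would place it in a cheaper polyhedron inside $W$, against maximality.
- Every polytope in $W$ sufficiently close to a bad one is bad.

Take a bad polytope $Q$ of maximal dimension and a piece $K\supseteq Q$. Then $K$ has cost at least $k$. Every polytope in $W$ containing a bad one is bad, so $\dim K=\dim Q$ and $(*)$ holds.

By a small perturbation we may assume $Q\subseteq\operatorname{relint}K$. If $\operatorname{aff}K$ is rational, a further perturbation makes the vertices rational. It remains to treat $\operatorname{aff}K=\{\lambda=0\}$ for a real affine function $\lambda$.

A hole whose closure meets $Q$ must miss this hyperplane, since otherwise it would meet $K$. So $\lambda$ has a constant sign on each such hole. The affine functions with the same weak signs on these holes form a rational polyhedral cone. Choose a rational $\lambda'$ in this cone close to $\lambda$, and project $Q$ onto $\{\lambda'=0\}$. The projection misses these holes because they are open. It misses the other holes because they have positive distance from $Q$. It is therefore a bad polytope of maximal dimension with a rational affine hull, and we use it in place of $Q$. ∎

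*Proof of Theorem 1.* Let $\mathcal G$ be a $k$-dimensional game, scaled so that its payoffs lie in $[-1,1]^k$. If $W$ is non-strict, take $K$ and $Q$ from Lemma 4. If $W$ is strict, take any piece $K$ with at least $k$ facets. Let $c$ be the codimension of $K$. All constants below depend only on $W$.

*Case 1: $W$ is non-strict and $c\le1$.* Choose $k-c$ facets $\varphi_i\ge0$, with rational $z_i,d_i$ from Lemma 3. Normalize so that $\varphi_i(z_i+d_i)=1$. Let $e=0$ if $c=0$, and otherwise let $e\notin\operatorname{lin}K$ be rational.

In the new game, Adam first either picks a point of $Q$ or starts $\mathcal G^\downarrow$. If $\mathcal G^\downarrow$ ends with $y$, he chooses $j\le k-c$, and the payoff is
$$z_j+\varepsilon y_jd_j+\varepsilon y_ke .$$
Here $\varepsilon\in(0,1]$ is so small that every facet function of $K$ other than $\varphi_j$ is at least $\varepsilon$ on $z_j+[-\varepsilon,\varepsilon]d_j$. In particular,
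$$\varphi_i(z_j+\varepsilon y_jd_j)\ge\varepsilon y_i\qquad\text{for all }i,j\le k-c.\tag{2}$$

If Eve achieves the CQ, she can force $\mathbb E[y]=0$ by Lemma 2. By (2) and the choice of $\varepsilon$, all outcomes then lie in $K$.

Conversely, let her achieve $W$. The outcome set contains $Q$, so by $(*)$ it lies in $\operatorname{aff}K$. If $c=1$, this gives $\mathbb E[y_k]=0$ for every strategy of Adam in $\mathcal G^\downarrow$. If he always chooses $j=i$, the outcome is $z_i+\varepsilon\mathbb E[y_i]d_i$, so $\mathbb E[y_i]\ge0$ by Lemma 3. Thus $\mathbb E[r]\ge\mathbb E[y]\ge0$.

*Case 2: $W$ is strict.* Here $c=0$. Give Adam an initial option with payoff $\mathbf 1$ in $\mathcal G$, which does not affect the CQ. Then use the construction of Case 1 with $y=r$ and without $Q$. If $\mathbb E[r]>0$ against every $\tau$, then (2) puts all outcomes in $K$. Otherwise Adam can mix in the new option to obtain $\mathbb E[r_i]=0$ for some $i$, and with it the outcome $z_i\notin W$.

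*Case 3: $W$ is non-strict and $c\ge2$.* Now $K$ may be irrational, so we let Eve supply it by randomizing. Let $q_1,\dots,q_m$ be the vertices of $Q$, and let $B_j$ be a small rational box around $q_j$. We choose a rational subspace $V$ with a rational basis $e_1,\dots,e_k$.

- If $c\ge k$, we choose it with $V\cap\operatorname{lin}K=\{0\}$.
- Otherwise $c=2$, $k=3$, and $K$ has a facet. Take $z,d,O$ from Lemma 3. Choose $V$ with $V+\operatorname{lin}K=\mathbb R^n$ such that the line $V\cap\operatorname{lin}K$ is close to $\mathbb Rd$. Since $O$ is open, we may assume that $d$ spans this line. Choose the basis so that $d$ has positive coordinates. Add the point $q_0=z$, with a small rational polytope $B_0\subseteq\overline O$ containing it.

The new game starts with a fair coin. On one side, Adam chooses $j$, Eve picks $q_j'\in B_j$, and the payoff is $2q_j'$. On the other side, Adam chooses between the payoff $0$ and the game $\mathcal G^\downarrow$, whose result $y$ pays $2\varepsilon\sum_iy_ie_i$. Every outcome set has the form $Q'+X$, where $Q'=\operatorname{conv}\{q_j'\}$ and $0\in X\subseteq V$.

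If Eve achieves the CQ, she forces $\mathbb E[y]=0$ and picks $q'_j=q_j$. All outcomes then lie in $K$.

Conversely, let $Q'+X\subseteq W$. By $(*)$, both $Q'$ and $Q'+X$ have the dimension of $K$. Hence $X\subseteq V\cap\operatorname{lin}Q'$, and $\operatorname{lin}Q'$ is as close to $\operatorname{lin}K$ as we wish if the $B_j$ are small. If $c\ge k$, this gives $X=\{0\}$.

Otherwise $X\subseteq\mathbb Rd'$ for some $d'$ close to $d$. Then $d'$ has positive coordinates and $q_0'-d'\in O$. Since $q_0'\in\overline O$, we get $q_0'-\delta d'\notin W$ for $0<\delta\le1$. For small $\varepsilon$ we have $X\subseteq[-1,1]d'$, and therefore $X\subseteq[0,1]d'$. In both cases $\mathbb E[r]\ge\mathbb E[y]\ge0$ against every strategy of Adam. ∎

## 4 Pareto Sets in the Plane

We now bound the size of the sets $Z_s$ in dimension two, under general strategies. The bound must not depend on the payoffs, because we will apply it to a piece that is not known in advance.

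**Theorem 2.** *Consider a stopping game with $N$ states and payoffs in $\mathbb R^2$. Let $T\ge1$ bound the expected duration from all states under all strategies. Then every non-empty $Z_s$ is a polygon with at most $4(8R+4)^N$ vertices, where $R=\lceil T\ln(4N^2T^2)\rceil$.*

Delete all states with $Z_s=\emptyset$. By (1), only Eve loses moves at the remaining states. Let $T_s\le T$ be the maximal expected duration from $s$. It is $0$ at terminals, $1+\max_uT_u$ at player states, and $1+\sum_uP(s,u)T_u$ at probabilistic states.

Let $w(t)$ run affinely along one of the four sides of a square centred at the origin, and put $h_s(t)=\max_{x\in Z_s}w(t)\cdot x$. It suffices to divide the side into $(8R+4)^N$ intervals on which all $h_s$ are affine.

The functions $h_s$ are convex and continuous. They are affine at terminals, averages of the successors' functions at probabilistic states, and maxima at Eve's states. At Adam's states, $h_s\le h_u$ for each successor $u$, and we have the following.

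**Lemma 5.** *If $s$ is Adam's and $h_s(t)<h_u(t)$ for all successors $u$, then $h_s$ is affine near $t$.*

*Proof.* Choose coordinates in which $w(t)=(0,1)$ and the maximum over $Z_s$ is attained at the origin. If the origin is not optimal for all nearby directions, then $Z_s$ contains non-zero points whose directions approach the horizontal. We may assume that their polar angles tend to $0$.

The two successor sets contain points with polar angles $\alpha,\beta\in(0,\pi)$. Take a non-zero $z\in Z_s$ with angle sufficiently close to $0$. The two triangles spanned by $0$, $z$ and one of these points both contain short vectors of angle $\min(\alpha,\beta)$. These vectors lie in $Z_s$, contradicting optimality of the origin. ∎

Call a player state $s$ *passive* on a closed interval $I$ if, on $I$, the function $h_s$ is affine or equals $h_u$ for one successor $u$. Otherwise $s$ is *active* on $I$. A subinterval of $I$ is *full* if all states active on $I$ are active on it.

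**Lemma 6.** *If some state is active on $I$, then $I$ does not contain $4R+2$ full intervals with disjoint interiors.*

*Proof.* Suppose it does, and rescale so that $I=[0,1]$. Choose $p_1<\dots<p_5$ with $R$ of the full intervals between any two consecutive points, one in $[0,p_1]$, and one in $[p_5,1]$.

Let $l_s$ be the chord of $h_s$ over $I$. Then $g_s=l_s-h_s$ is concave and vanishes at $0$ and $1$. Write its right tangent at $y\in(0,1)$ as
$$t\mapsto(1-t)A_s(y)+tB_s(y).$$
The functions $A_s$ and $B_s$ are non-negative, $A_s$ is non-decreasing, and $B_s$ is non-increasing. Note that $A_s(y)$ is the gap at $0$ between $h_s$ and its right tangent at $y$. Let $G,A,B$ be the sums of the $g_s,A_s,B_s$ over all states.

*Step 1: $A$ grows and $B$ decays geometrically.* Let $[y,y']\subset(0,1)$ be full. We claim that $A_s(y)\le\max_uA_u(y')$ at player states. This is clear if $s$ is passive on $I$.

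Let $s$ be active and Eve's, and choose $u$ with $h_u(0)=h_s(0)$. On $[y,y']$, $h_s$ differs from the function of the other successor. So $h_s=h_u$ near some $z\in(y,y')$, and $A_s(y)\le A_s(z)=A_u(z)\le A_u(y')$.

Let $s$ be active and Adam's. By Lemma 5, $h_s(z)=h_u(z)$ for some $u$ and some $z\in(y,y')$. The right tangent $l$ of $h_s$ at $z$ also supports $h_u$ there. Hence $A_s(y)\le h_s(0)-l(0)\le h_u(0)-l(0)\le A_u(y')$.

At probabilistic states $A_s$ is an average, and at terminals it is $0$. Therefore, with maxima over non-terminal states,
$$\max_s A_s(y)/T_s\le(1-1/T)\max_sA_s(y')/T_s .$$
The same holds for $B$ with $y$ and $y'$ exchanged. Put $\eta=1/(4NT)$. Since $NTe^{-R/T}\le\eta$, we obtain
$$A(p_j)\le\eta A(p_{j+1}),\qquad B(p_{j+1})\le\eta B(p_j).\tag{3}$$

*Step 2: $G$ is small near the ends.* Let $\omega$ be the right tangent of $G$ at $p_3$. Some state is active, so $\omega\ge G>0$ on $(0,1)$. The tangent at $p_2$ lies above $G$ at $p_1$. Together with (3), this gives
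$$p_1B(p_2)\le p_1\big(B(p_1)-B(p_2)\big)\le(1-p_1)A(p_2).$$
For $t\le p_1$ it follows that
$$G(t)\le(1-t)A(p_2)+tB(p_2)\le2(1-t)A(p_2)\le2\eta\,\omega(t).$$
Symmetrically, $G\le2\eta\,\omega$ on $[p_5,1]$.

*Step 3: $G$ is small everywhere.* Let $\gamma_s=\sup_{(0,1)}g_s/\omega\le1$. At probabilistic states, $\gamma_s\le\sum_uP(s,u)\gamma_u$. We claim that $\gamma_s\le2\eta+\max_u\gamma_u$ at player states. Again this is clear for passive ones.

If $s$ is Adam's, then $l_s\le l_u$, so $g_s\le g_u$ wherever $h_s=h_u$. Thus $g_s\le(\max_u\gamma_u)\,\omega$ at all such points and at $0$ and $1$. On the remaining intervals both sides are affine by Lemma 5, so the bound extends to $I$.

If $s$ is active and Eve's, fix a successor $u$. We have $h_s=h_u$ at some $y_1\le p_1$ and some $y_2\ge p_5$. At these two points, $l_s-l_u=g_s-g_u\le2\eta\,\omega$. Both $l_s-l_u$ and $\omega$ are affine, so this inequality holds on $[y_1,y_2]$. There we get $g_s\le l_s-h_u\le2\eta\,\omega+g_u$. Outside $[y_1,y_2]$, Step 2 applies directly.

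Let $\kappa$ be the maximum of $\gamma_s/T_s$ over non-terminal states. At a maximizing state, $\kappa T_s\le2\eta+\kappa(T_s-1)$, so $\kappa\le2\eta$. Then
$$1=G(p_3)/\omega(p_3)\le\textstyle\sum_s\gamma_s\le2\eta NT=\tfrac12,$$
a contradiction. ∎

*Proof of Theorem 2.* If no state is active on $I$, the $h_s$ solve the equations of an absorbing Markov chain with affine terminal values. They are then affine on $I$. By induction on the number of active states, it suffices to divide any other $I$ into at most $8R+4$ intervals that are not full.

By continuity, a full interval remains full when it is shortened slightly. Let $y$ be a point of $I$ other than its right end. If all intervals $[y,y']$ were full, we would obtain infinitely many disjoint full intervals, against Lemma 6. So some $[y,y']$ with $y'>y$ is not full, and there is a longest such interval.

Choose longest non-full intervals greedily from left to right. The union of any two consecutive ones is full. By Lemma 6, the process ends after at most $8R+4$ intervals. ∎

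## 5 Computational Complexity

**Theorem 3.** *For every fixed strict or non-strict query, achievability in stopping games has the complexity listed in Table 1.*

**Table 1.** The last column applies to non-strict queries only.

| Query | Examples | General strategies | Deterministic strategies |
|---|---|---|---|
| half-space | $x\ge0$ | NP ∩ coNP [7] | NP ∩ coNP [7] |
| other width 1, finitely many pieces | $x=0$ | NP ∩ coNP [Lem. 7] | undecidable [Thm. 4] |
| width 1, infinitely many pieces | $x\ge0\vee y\ge0$ | NP-complete [Lem. 7] | undecidable [Thm. 4] |
| width 2 | $x=y=0$; a conjunction of two DQs on disjoint objectives | EXPTIME-hard, in EXPSPACE [Lem. 9] | undecidable [Thm. 4] |
| width ≥ 3 | $W_3$; at least two of $x,y,z$ are $\ge0$ | undecidable [Lem. 10] | undecidable [Thm. 4] |

Eve fails in the asserted-exposure semantics iff Adam achieves the complement of the query. That complement is a query of the other kind, which gives the following.

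**Corollary 1.** *Under general strategies, the complexity of $W$ in the asserted-exposure semantics is given by the row of Table 1 for $\mathbb R^n\setminus W$, with coNP-complete in place of NP-complete.*

If $W$ is a cone, its lower bounds already hold for sink reachability objectives. Scale the payoffs into $[-\frac12,\frac12]^n$, and replace each terminal by a lottery that enters the target $T_i$ with probability $\frac12+r_i$. For instance, in stopping games the query $\mathbb P(\lozenge T_1)\ge\frac12\vee\mathbb P(\lozenge T_2)\ge\frac12$ is NP-complete under general strategies and undecidable under deterministic ones.

### 5.1 Computational Complexity under General Strategies

**Lemma 7.** *A query of width one is in NP ∩ coNP if it has finitely many pieces, and is NP-complete otherwise.*

*Proof. Structure.* Every ball in $W$ lies in a half-space inside $W$. So the interior of $W$ is a union of open half-spaces, and its complement $D$ is convex. As $D$ is the closure of the union of the holes, it is a rational polyhedron.

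A hyperplane that is a piece must be the boundary of one of the inequalities in $W$. Otherwise a dense subset of it lies in the interior of $W$, so it misses the interior of $D$. It then bounds a half-space inside $W$, against maximality.

The remaining pieces are the half-spaces that touch $D$ from outside. If the lineality space of $D$ has codimension at most one, there are at most two of them, and they are rational. Otherwise there are infinitely many.

*Upper bounds.* For a rational hyperplane we must compute the intervals $Z_s$ of a one-dimensional game. We maintain a subgame containing all states with $Z_s\neq\emptyset$. Let $\overline v_s$ and $\underline v_s$ be its values when Eve maximizes and minimizes, respectively. Forcing strategies stay in the subgame, so $Z_s\subseteq[\underline v_s,\overline v_s]$.

Delete the states with $\underline v_s>\overline v_s$. Then repeatedly delete Eve's states that have lost all successors and other states that have lost one, and recompute the values. When nothing more is deleted, the intervals satisfy (1), so they equal the $Z_s$ by Lemma 1. This takes polynomial time with an oracle for simple SGs, and hence is in NP ∩ coNP. The case of finitely many pieces follows.

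If Eve achieves a half-space, even an irrational one, an MD strategy suffices. As in [6], we can guess it and check by linear programming [8] that its outcome set misses every hole. Together with the test for hyperplanes, this gives membership in NP.

*Hardness.* In a two-dimensional game, consider the value for the scalar payoff $(1-t)r_1+tr_2$ as a function of $t\in[0,1]$. Acyclic games build these functions from affine ones by maxima, minima and averages.

Given a CNF formula with $m$ variables, let $y_1=2t-1$, $y_{i+1}=2|y_i|-1$ and $u_i=4^{1-i}y_i$. Since $u_{i+1}=\frac12(|u_i|-2\cdot4^{-i})$, linearly many states produce all functions $\pm u_i$. Represent the two literals of variable $i$ by $u_i$ and $-u_i$. Let $f$ be the minimum over the clauses of the maximum over their literals.

If the formula is unsatisfiable, then $f\le0$ everywhere. Otherwise put $y_{m+1}=0$ and $y_i=\pm(1+y_{i+1})/2$, with the signs of a satisfying assignment. This defines some $t\in(0,1)$ with $|y_i|\ge2^{-m}$ for all $i\le m$, so $f(t)>8^{-m}$.

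Take the game for $(f-8^{-m})/2$, and give Adam initial options with payoffs $(1,0)$ and $(0,1)$.

- If the formula is satisfiable, Eve keeps all outcomes in an open half-plane $(1-t)x_1+tx_2>0$. In particular she avoids the quadrant $x\le0$.
- If it is unsatisfiable, every outcome set contains a point with both coordinates negative. Otherwise separation would yield a $t$ with non-negative value. With Adam's two options, the outcome set then contains a neighbourhood of $0$.

It remains to find a rational affine map $\iota\colon\mathbb R^2\to\mathbb R^n$ such that $\iota^{-1}(\mathbb R^n\setminus W)$ lies in the quadrant $x\le0$ and has $0$ in its closure. Applying $\iota$ to the payoffs then completes the reduction.

Let $\iota(0)=z$ be a rational point in a minimal face of $D$. Take a rational plane through $z$ whose directions meet the lineality space trivially. If $W$ is strict, then $z\notin W$. If $W$ is non-strict, let the plane also pass through an open hole whose closure contains $z$. The tangent cone of $D$ at $z$ meets this plane in a pointed cone, which lies in the quadrant $x\le0$ for a suitable rational basis. ∎

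For the remaining lower bounds, we use that a CQ can evaluate a support function of $X_{s_0}$.

**Lemma 8.** *Given a game, a rational $w>0$ and a rational $b$, let $h=\max_{x\in X_{s_0}}w\cdot x$. One can construct in polynomial time a game of the same dimension in which Eve achieves $x\ge0$ iff $h\ge b$, and achieves $x>0$ iff $h>b$.*

*Proof.* Normalize $w\cdot\mathbf 1=1$, and subtract $b\mathbf 1$ from all payoffs so that $b=0$. The maximum is attained at a point $x$ in a cube $B$ containing all payoffs. With probability $\frac12$ play the given game. Otherwise let Eve pick a point of $\{(w\cdot v)\mathbf 1-v\mid v\in B\}$. By picking $v=x$ she guarantees $\frac h2\mathbf 1$. By (1), every vector $x'$ that she can guarantee satisfies $w\cdot x'\le\frac h2$. ∎

**Lemma 9.** *A query of width two is in EXPSPACE and is EXPTIME-hard.*

*Proof. Upper bound.* Eve achieves $W$ iff she achieves a closed polyhedron of cost at most two inside $W$. For strict queries this uses compactness of the outcome set. Such a polyhedron has the form $\Lambda^{-1}(C_J)$ for a real affine map $\Lambda\colon\mathbb R^n\to\mathbb R^2$. We may scale $\Lambda$ so that it maps all payoffs into $[-1,1]^2$. By Lemma 2, Eve achieves the polyhedron iff she can force $0$ in $\mathcal G^J$ with payoffs $\Lambda(r)$.

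The expected duration is at most exponential in the input size. So Theorem 2 gives an exponential bound $M$, independent of $\Lambda$, on the number of vertices of the sets $Z_s$.

Enumerate $J$ and the set of states with $Z_s\neq\emptyset$. Introduce real variables for $\Lambda$ and for $M$ points per such state. Using further variables for convex coefficients, state that the convex hulls $V_s$ of these points satisfy the inclusions of Lemma 1 and that $0\in V_{s_0}$. Add the bounds on $\Lambda(r)$ and the condition $\Lambda^{-1}(C_J)\subseteq W$. After quantifier elimination, the latter is a fixed formula. The result is an existential sentence over the reals of exponential size. Such sentences are decidable in space polynomial in their size [5].

*A hard problem.* By Theorem 1, it remains to prove hardness of the two-dimensional CQs. We reduce from the following problem. Registers $v$ have initial values $g_v(0)\in[-1,1]$ and parallel updates
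$$g_v(i+1)=\operatorname{op}_v\big(g_{v'}(i),g_{v''}(i)\big),\qquad \operatorname{op}_v\in\{\max,\min,\text{average}\}.$$
Given $H\ge1$ in binary and a register $o$ with $g_o(H)\ne0$, decide whether $g_o(H)>0$.

This problem is EXPTIME-hard. By [3, Proposition 6 and Theorem 7], it is EXPTIME-hard to decide whether $x\ge y$ holds after $m$ runs of an integer straight-line program over $\max,+,-$, with $m$ in binary. Append $o\leftarrow2(x-y)+1$ to the program. Store the constants in registers, and remove subtraction by keeping a negated copy of each register. Replace each addition by an average, while averaging all other registers with $0$. Arrange one copy of the registers per instruction in a cycle, and scale the initial values. All operations are positively homogeneous, so the sign of $o$ is preserved.

*Support functions.* For $t\in I=[0,H+1]$, let $w(t)=(1-\frac t{H+1},\frac t{H+1})$. Associate with a state $s$ the convex function $t\mapsto\max_{x\in X_s}w(t)\cdot x$. By (1), terminals give arbitrary rational affine functions, Eve's states give maxima, and probabilistic states give averages. Adam's states give the greatest common convex minorant, written $\sqcap$.

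For $j\in\mathbb Z/4\mathbb Z$, let $\Psi_j$ be the linear interpolation of $t^2$ on the grid $j+4\mathbb Z$. On $I$, it is produced by an acyclic game of polynomial size. To see this, let $\Pi_{\delta,\theta}(t)=t^2-\operatorname{dist}(t,\theta+\delta\mathbb Z)^2$, the maximum of the tangents of $t^2$ at the points of $\theta+\delta\mathbb Z$. Then $\Psi_j=\Pi_{4,j+2}+4$, and
$$\Pi_{\delta/2,\theta}=\max(\Pi_{\delta,\theta},\Pi_{\delta,\theta+\delta/2}),\qquad \Pi_{\delta/2,\theta+\delta/4}=\tfrac12(\Pi_{\delta,\theta}+\Pi_{\delta,\theta+\delta/2})+\tfrac{\delta^2}{16}.$$
Start with a power of two $\delta\ge H+4$, for which three tangents suffice on $I$. Add the constants by averaging, so that both functions are halved at every level. Finally rescale the terminals of this subgame.

*The reduction.* For all $v$ and $j$, create states with
$$a_{v,j}=h_{v,j}\sqcap\Psi_{j+2},\qquad b_{v,j+1}=\tfrac45\big(\Psi_{j+1}-\tfrac14\big)+\tfrac15a_{v,j},\qquad h'_{v,j}=\operatorname{op}_v(b_{v',j},b_{v'',j}),$$
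where $\min$ is read as $\sqcap$. Put $h_{v,j}=h'_{v,j}$ for $j\ne0$, and
$$h_{v,0}=\max\Big(g_v(0)+3t,\ \ h'_{v,0}\sqcap\big((2H+3)t-1\big)\Big).\tag{4}$$
Every cycle passes through a state $b_{v,j}$, so the game is stopping.

Say that a function *stores $e$ at $i$* if it lies above
$$\kappa_{i,e}(t)=i^2+e+2i(t-i)+3|t-i|$$
on $I$, with equality at $i$. We show by induction on $i\le H$ that $h_{v,i\bmod4}$ stores $10^{-i}g_v(i)$ at $i$. For $i=0$ this is immediate from (4).

Let $h_{v,j}$ store $e\in[-1,1]$ at $i<H$, where $j=i\bmod 4$. The function $\Psi_{j+2}$ stores $0$ at $i+2$. The line through $(i,i^2+e)$ and $(i+2,(i+2)^2)$ has slope $2i+2-e/2$, so it lies below both functions. Hence $a_{v,j}$ lies above this line and, by convexity, equals it on $[i,i+2]$. Its value at $i+1$ is $(i+1)^2+1+e/2$.

The slopes of $\Psi_{j+1}$ at $i+1$ are $2(i+1)\pm4$, and $\frac{16}5-\frac1{10}\ge3$. So $b_{v,j+1}$ stores $e/10$ at $i+1$. On values stored at a common point, the operations $\max$, $\sqcap$ and average act as maximum, minimum and average. Finally, (4) preserves what is stored at any $i$ with $4\le i\le H$, because then $\kappa_{i,e}\le(2H+3)t-1$ on $I$ and $3i+1\le i^2-1$.

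Thus $h_{o,H\bmod4}(H)-H^2$ is non-zero and has the sign of $g_o(H)$. Lemma 8 completes the reduction for both CQs. ∎

**Lemma 10.** *A query of width at least three is undecidable.*

*Proof.* By Theorem 1 it suffices to treat the three-dimensional CQs. We use the third coordinate to rescale the other two independently.

*Scaled MDPs.* Consider two-dimensional games without Adam, extended by *scaling states*. Such a state $s$ has one successor $u$ and a matrix $D_s$ equal to $\operatorname{diag}(\frac1{4m},\frac14)$ or $\operatorname{diag}(\frac14,\frac1{4m})$, with $m\ge1$ rational. We require a scaling state on every cycle. Take the equations (1) for $J=\emptyset$, together with $Y_s=D_sY_u$ at scaling states. By Banach's theorem, they have a unique solution in non-empty compact convex sets $Y_s$. These lie in any cube $[-M,M]^2$ containing the payoffs.

We build a three-dimensional game. A payoff $(\xi,\zeta)$ becomes $(\xi,\zeta,0)$. With $L=4M$, a scaling state of the first form is replaced by states satisfying
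$$\begin{aligned}X_s&=\tfrac12X_{s_1}+\tfrac12{\downarrow}\big([-L,L](1,1,-1)\big),&X_{s_1}&=X_{s_2}\cap{\downarrow}(0,L,L),\\ X_{s_2}&=\tfrac12X_{s_3}+\tfrac12{\downarrow}\big([-L,L](m,1,-1)\big),&X_{s_3}&=X_u\cap{\downarrow}(L,L,0).\end{aligned}$$
For the second form, exchange the first two coordinates. The resulting game is stopping. With $\pi(x,y,z)=(x+z,y+z)$, we claim that at all original states
$$Y_s\times\{0\}\subseteq X_s\qquad\text{and}\qquad\pi(X_s)\subseteq{\downarrow}Y_s.\tag{5}$$

The first inclusion follows from Lemma 1. In the gadget, the promise $(\xi,\zeta,0)$ becomes $(0,2\zeta-2\xi,2\xi)$ at $s_1$ and $s_2$, and then $(4m\xi,4\zeta,0)$ at $s_3$.

For the second, let $v\in X_s$. There are $v'\in X_{s_1}$, $v''\in X_{s_3}$ and a real $\beta$ with $\pi(v')\ge2\pi(v)$ and $v''\ge2v'+\beta(m,1,-1)$. Adam's two checks give $\beta\ge2v'_3\ge2\pi_1(v')$. Hence
$$\pi(v'')\ge2\pi(v')+\beta(m-1,0)\ge D_s^{-1}\pi(v).$$
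Let $d_s\ge0$ be least with $\pi(X_s)\subseteq{\downarrow}Y_s+d_s\mathbf 1$. Then $d_s=0$ at terminals, $d_s\le d_u/4$ at scaling states, and $d_s\le\max_ud_u$ elsewhere. So all $d_s$ vanish, which proves (5).

For $t>0$, let $f_s(t)=\max_{(\xi,\zeta)\in Y_s}(\xi+t\zeta)$. By (5), $f_s(1)$ is the maximum of $x+y+2z$ on $X_s$. By Lemma 8, it suffices to show that both $f_s(1)\ge1$ and $f_s(1)>1$ are undecidable.

*Simulating counters.* The functions $f_s$ are built from affine functions by maxima and averages. Two scaling states also provide $f\mapsto\alpha f(\mu t)$ for all positive rationals $\alpha,\mu$ with $16\alpha\max(1,\mu)\le1$. A self-contained subsystem can be multiplied by any positive rational by scaling its terminals.

Take a counter machine with $p=17$ and $q=19$. For a guard $U$, let $f_U(t)=t^2-\operatorname{dist}(t,U)^2$, the supremum of the tangents of $t^2$ at the points of $U$. These functions are definable. For instance,
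$$f_\Gamma(t)=\max\big(2t-1,\ p^{-2}f_\Gamma(pt),\ q^{-2}f_\Gamma(qt)\big),\qquad f_{\Gamma/p}(t)=p^{-2}f_\Gamma(pt),$$
and the zero tests omit one branch of the recursion. The same recursion with $4t-3$, $p^{-4}$ and $q^{-4}$ defines a function $b(t)\le t^4$ with equality on $\Gamma$.

Let $\lambda=10^{-5}$. For each non-halting location, define
$$F_\ell(t)=\max_{e=(\ell,U_e,\mu_e,\ell')}\Big((1-\lambda)f_{U_e}(t)+\lambda\mu_e^{-2}F_{\ell'}(\mu_et)\Big).$$
Each sum is realized as the average of its doubled terms. For $\Delta_\ell(t)=1-F_\ell(t)/t^2$ we obtain
$$\Delta_\ell(t)=\min_e\Big((1-\lambda)\operatorname{dist}(t,U_e)^2/t^2+\lambda\Delta_{\ell'}(\mu_et)\Big).$$

Unroll this equation from $t_0=1$. The remainder tends to $0$, because $|F_\ell(t)|\le M(1+t)$ and $19^2\lambda<1$. So $\Delta_{\ell_0}(1)$ is the minimum cost of a maximal sequence of transitions, in which guards may be violated. Step $j$ costs $(1-\lambda)\lambda^j\operatorname{dist}(t_j,U_{e_j})^2/t_j^2$, and halting at time $i$ costs $\lambda^i\Delta_{\rm halt}(t_i)$.

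Legal steps cost nothing. The elements of $\Gamma$ are reciprocals of integers. Hence a first violation at step $j$ has distance at least $t_j^2/2$ and costs at least $(1-\lambda)\lambda^jt_j^2/4$. We use two choices for the halting location.

- Let $F_{\rm halt}=0$. Then halting has positive cost. So $F_{\ell_0}(1)\ge1$ iff the machine runs forever.
- Let $F_{\rm halt}=f_\Gamma+b/8$. Then $\Delta_{\rm halt}(t)\ge-t^2/8$, with equality on $\Gamma$. A legal halting run has negative cost. A sequence with a violation has positive cost, since $\lambda^jt_j^2$ decreases with $j$. So $F_{\ell_0}(1)>1$ iff the machine halts. ∎

### 5.2 Computational Complexity under Deterministic Strategies

Without randomization, outcome sets need not be convex, and even a single equation is undecidable.

**Lemma 11.** *Under deterministic strategies, it is undecidable whether Eve can force $0$ in a one-dimensional stopping game.*

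*Proof.* Take a counter machine with $p=81$ and $q=25$, and let $\Gamma_0=\Gamma\cup\{0\}$. We claim that
$$x,y\in\Gamma_0,\quad z\in\Gamma,\quad x+y=2z\quad\Longrightarrow\quad x=y=z.\tag{6}$$
Neither $x$ nor $y$ is $0$, as $2$ is not a quotient of elements of $\Gamma$. Scale the three numbers to integers $p^aq^b$ without a common factor. Each is congruent to $0$ or $1$ modulo $3$. The equation forces the three residues to agree, so none of the numbers is divisible by $p$. The same argument modulo $5$ excludes $q$, which proves (6).

By Lemma 1, the sets $Z_s$ are built by unions, intersections and weighted sums. Averaging with the payoff $0$ multiplies a set by any rational in $(0,1)$. The equation $Z=\{1\}\cup Z/p\cup Z/q$ describes a stopping game with $Z=\Gamma_0$. In the same way we obtain $U\cup\{0\}$ for every guard $U$, and all positive rational multiples of these sets.

Now suppose that $Z_u\subseteq\rho\Gamma_0$ for a positive rational $\rho$. By (6), the set
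$$\big(\tfrac34Z_u+\tfrac14\cdot3\rho\Gamma_0\big)\cap\tfrac32\rho\Gamma_0$$
has the same non-zero elements as $\frac32Z_u$. By repeating this step and then shrinking, we can multiply the non-zero part of a subset of $\Gamma_0$ by any positive rational.

Let $Z_{\rm halt}=\{0\}$. Using these gadgets, build a game in which, up to the element $0$,
$$Z_\ell=\bigcup_{e=(\ell,U_e,\mu_e,\ell')}\big(U_e\cap\mu_e^{-1}Z_{\ell'}\big).$$
The guards ensure $Z_\ell\subseteq\Gamma_0$, and the shrinking steps make the game stopping.

If $1\in Z_{\ell_0}$, following the equations shows that the machine never halts. Conversely, the values along an infinite run, together with their scaled copies inside the gadgets, give bounded sets as in Lemma 1. Then $1\in Z_{\ell_0}$. Finally subtract $1$ from all payoffs. ∎

**Theorem 4.** *For a non-strict query $W$, the following are equivalent over stopping games:*

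1. *$W$ is a half-space;*
2. *$W$ is determined;*
3. *$W$ is decidable under deterministic strategies.*

*Proof.* Half-spaces are single objectives, so they satisfy 2 and 3 [7].

Suppose that $W$ is not a half-space. Then $W$ or its complement is not convex. Rational points are dense in $W$, and the complement is open. So there are rational points $a,b,c$, in this order on a line, whose membership in $W$ alternates. Let $d=c-a$.

To refute 2, toss a fair coin. On one side, Eve picks $x\in[-1,1]$ and the payoff is $b+2xd$. On the other, Adam picks $y\in[-1,1]$ and the payoff is $b+2yd$. The outcome is $b+(x+y)d$. Whoever announces a strategy second can obtain $b$, and can also obtain one of $a$ and $c$. That player wins, so the two semantics differ.

To refute 3, note that $W$ meets the line in finitely many closed intervals, with at least one left and one right endpoint. So there are rational $z_1,z_2\in W$ and $\varepsilon>0$ with $z_1-\delta d\notin W$ and $z_2+\delta d\notin W$ for $0<\delta\le\varepsilon$.

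Take a game from Lemma 11 with payoffs $r\in[-1,1]$, and proceed as in [14, Lemma 3]. With probability $\frac12$, play this game with payoffs $2\varepsilon rd$. Otherwise let Adam choose between the payoffs $2z_1$ and $2z_2$. The outcomes are $z_i+\varepsilon\mathbb E[r]d$ for $i=1,2$, and both lie in $W$ iff $\mathbb E[r]=0$. ∎

Lemmas 7, 9 and 10 and Theorem 4 together prove Theorem 3.

## 6 Conclusion and Future Work

We have located the decidability border for all fixed strict or non-strict linear queries in stopping SGs. Under general strategies, the decidable queries are those of width at most two. Disjunctions are comparatively easy because each of their pieces is a single constraint, however many objectives they mention. Under deterministic strategies, no non-strict query beyond a half-space is decidable.

Several questions remain. For width two, there is a gap between EXPTIME and EXPSPACE. Our lower bounds carry over to non-stopping games, but the proof of Theorem 2 depends on the expected duration. A bound in terms of the number of states alone would be a step towards removing the stopping assumption. We have also not classified strict queries under deterministic strategies, or queries that mix strict and non-strict inequalities. The latter include lexicographic objectives and combinations of qualitative with quantitative ones.
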